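# Polynomial volume estimation: a short proof of consistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S\subset\mathbb R^d$ be a compact set whose $r$-parallel volume is a polynomial of degree at most $d$ for $r\in[0,R)$. Given an iid sample with support $S$, one can estimate the coefficients by fitting a polynomial to the parallel volume of the sample on an interval $[a,b]$, with $0<a<b<R$. Cuevas and Pateiro-López (2018) proved that the empirical volume converges uniformly on $[a,b]$, almost surely, and that the best $L_p$ fit is unique and strongly consistent for $1<p\le\infty$.

We give a short, self-contained proof of their whole theorem. Both the uniform convergence and the uniqueness of the supremum-norm fit follow from Dini's two-line lemma on monotone convergence. The Hausdorff metric, regularity theorems for volume functions and Chebyshev's approximation theorem are not needed.

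*Keywords:* Set estimation; polynomial volume; minimum distance estimation; Dini's lemma

## 1 Introduction

### The background

A recurring task in set estimation is to recover the volume and the boundary measure of a set from points observed inside it. Cuevas and Pateiro-López (2018) proposed to read both quantities from the volume of the parallel sets, assuming that this volume is a polynomial in the radius. Their Theorem 1 justifies the method. The purpose of this note is to simplify its proof.

### Some notation

Lebesgue measure on $\mathbb R^d$ is written $\mu$, and $\|\cdot\|$ is the Euclidean norm. The closed ball with centre $x$ and radius $r$ is $B(x,r)$, and $\omega_d=\mu(B(0,1))$. For a non-empty compact set $S$, put
$$B(S,r)=\bigcup_{y\in S}B(y,r),\qquad V(r)=\mu(B(S,r)).$$
The space of real polynomials of degree at most $d$ is $\Pi_d$. For $\tau\in\mathbb R^{d+1}$ we write $V(r,\tau)=\tau_0+\tau_1r+\dots+\tau_dr^d$. All function norms $\|\cdot\|_p$ refer to a fixed interval $[a,b]$ with $a<b$.

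### The estimation problem

Let $X_1,X_2,\dots$ be iid with a distribution $P$ whose support is $S$. Thus $P(S)=1$, and every open ball meeting $S$ has positive probability. The empirical counterparts of $B(S,r)$ and $V(r)$ are
$$S_n(r)=\bigcup_{i=1}^nB(X_i,r),\qquad V_n(r)=\mu(S_n(r)).$$
One must show that $V_n$ converges uniformly to $V$, that $V_n$ has exactly one closest polynomial in $\Pi_d$, and that the coefficients of this polynomial converge to those of $V$.

### A brief account of earlier proofs

The original proof starts from the Hausdorff convergence of the sample to $S$. It deduces convergence in measure of the parallel sets, using the continuity results of Stachó (1976), and then obtains uniformity by partitioning $[a,b]$. Uniqueness of the fit is quoted from approximation theory: Chebyshev's theorem for $p=\infty$, and strict convexity of the unit ball for finite $p$.

The closest later work is Cholaquidis, Cuevas and Moreno (2024, Section 4). They use the bounds $V(r-\gamma_n)\le V_n(r)\le V(r)$, where $\gamma_n$ is the Hausdorff distance between the sample and $S$, to study the $L_2$ estimator. Cholaquidis (2026, Section 1) applies the same bounds to interpolation at fixed radii. These arguments shorten the convergence part and also give rates, but they do not address uniqueness in the supremum norm. The shortest complete proof we can assemble from them therefore still calls on Chebyshev's theorem, which is the deepest ingredient. For a modern proof of that theorem through alternating sequences, see Crouzeix, Sukhorukova and Ugon (2018).

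Here the convergence and the supremum-norm uniqueness are reduced to the same elementary lemma. The ideas involved have a long history, and we claim only the simplification.

- The lemma is Dini's; see Rudin (1976, Theorem 7.13).
- Averaging two best approximations, and improving an approximation by interpolating at its extremal points, are classical devices; see Lorentz (1966, Ch. 2) and, for the general uniqueness theorem, Haar (1917). We combine them in one explicit convex combination.
- The passage from functions to coefficients, by the triangle inequality and comparison of norms, is that of Cuevas and Pateiro-López (2018) and Cholaquidis, Cuevas and Moreno (2024).

## 2 The polynomial volume assumption and its role

**Definition 1.** *A non-empty compact set $S\subset\mathbb R^d$ has polynomial volume on $[0,R)$, where $R>0$, if for some $\theta\in\mathbb R^{d+1}$*
$$V(r)=V(r,\theta),\qquad 0\le r<R. \tag{1}$$

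In this case $\theta_0=\mu(S)$, and $\theta_1$ is the outer Minkowski content of $S$. Compact sets of positive reach satisfy (1), by Federer (1959), but no such geometry enters the proof. We use (1) only to know that $V$ is continuous on $[0,R)$ and agrees with an element of $\Pi_d$ on $[a,b]$.

## 3 Uniqueness and consistency under the polynomial volume assumption

### 3.1 An auxiliary lemma

**Lemma 1 (Dini).** *If continuous functions $h_1\ge h_2\ge\dots\ge0$ on $[a,b]$ tend to $0$ pointwise, then $\|h_k\|_\infty\to0$.*

*Proof.* For $\varepsilon>0$, the relatively open sets $\{h_k<\varepsilon\}$ increase with $k$ and cover $[a,b]$. By compactness, they equal $[a,b]$ from some $k$ on. □

### 3.2 The consistency theorem

**Theorem 1 (Cuevas and Pateiro-López, 2018).** *Let $S\subset\mathbb R^d$ be a compact set satisfying (1), let $0<a<b<R$, and let $X_1,X_2,\dots$ be iid with support $S$. Then:*

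*(a) $\|V_n-V\|_\infty\to0$ almost surely.*

*(b) For every $n$ and every sample, the function $\tau\mapsto\|V_n-V(\cdot,\tau)\|_\infty$ has exactly one minimizer $\hat\theta_n\in\mathbb R^{d+1}$. Moreover, $\hat\theta_n\to\theta$ almost surely.*

*(c) The conclusions of (b) also hold with $\|\cdot\|_p$ in place of $\|\cdot\|_\infty$, for every $1<p<\infty$.*

*Proof.* For $0\le s<r$, the set $S_n(r)\setminus S_n(s)$ lies in the union of the $n$ shells $B(X_i,r)\setminus B(X_i,s)$. Hence
$$0\le V_n(r)-V_n(s)\le n\omega_d(r^d-s^d),$$
so every $V_n$ is continuous.

**(a)** Almost surely $\{X_i:i\ge1\}$ is a dense subset of $S$. Indeed, $P(S)=1$, and each of the countably many open balls $U$ with rational centre and radius that meet $S$ is missed by the whole sequence with probability $\lim_n(1-P(U))^n=0$.

For such a sequence, and for $r\in[a,b]$ and $0\le s<r$, density gives
$$B(S,s)\subset\bigcup_nS_n(r)\subset B(S,r).$$
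The union is increasing, so $V(s)\le\lim_nV_n(r)\le V(r)$. Letting $s\uparrow r$ and using (1), we get $V_n(r)\uparrow V(r)$. Now apply Lemma 1 to $V-V_n$.

**(b) and (c)** Fix $1<p\le\infty$ and put $F_n(\tau)=\|V_n-V(\cdot,\tau)\|_p$.

*Existence and consistency.* A non-zero polynomial has finitely many zeros, so $\tau\mapsto\|V(\cdot,\tau)\|_p$ is a norm on $\mathbb R^{d+1}$. It is therefore at least $c\|\tau\|$ for some $c>0$. Whenever $F_n(\tau)\le F_n(\theta)$, the triangle inequality and (1) yield
$$c\|\tau-\theta\|\le F_n(\tau)+F_n(\theta)\le2\|V_n-V\|_p. \tag{2}$$
Thus the continuous function $F_n$ has a non-empty compact sublevel set, and it attains its minimum $E$. Every minimizer satisfies (2), whose right-hand side tends to $0$ almost surely by (a).

*Uniqueness.* Write $f=V_n$. Suppose there are two different closest polynomials, and write them as $M+D$ and $M-D$, with $M,D\in\Pi_d$ and $D\ne0$. The set $Z$ of zeros of $D$ in $[a,b]$ has at most $d$ points.

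If $p<\infty$, strict convexity of $t\mapsto|t|^p$ gives
$$2|f-M|^p<|f-M-D|^p+|f-M+D|^p\qquad\text{outside }Z.$$
Integrating, we get $\|f-M\|_p<E$, a contradiction.

If $p=\infty$, the identity $\max(|u-v|,|u+v|)=|u|+|v|$ gives
$$|f-M|\le E-|D|\qquad\text{on }[a,b]. \tag{3}$$
In particular $E>0$. By Lagrange interpolation, choose $Q\in\Pi_d$ equal to $f$ on $Z$, taking $Q=0$ if $Z$ is empty. The continuous functions
$$h_k=\frac{|f-Q|}{E+k|D|}$$
vanish on $Z$ and decrease to $0$ outside $Z$. By Lemma 1 there is a $k\ge1$ such that $|f-Q|<E+k|D|$ on $[a,b]$. Adding $k$ times (3), we obtain
$$\Big|f-\frac{Q+kM}{k+1}\Big|\le\frac{|f-Q|+k|f-M|}{k+1}<E\qquad\text{on }[a,b].$$
The left-hand side is continuous, so its maximum is less than $E$. Since $(Q+kM)/(k+1)\in\Pi_d$, this again contradicts the definition of $E$. □

## 4 Discussion

The table compares the ingredients of the proofs. Its middle column supplements the later arguments described in Section 1 with the uniqueness results needed for the full theorem.

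| Step | Original proof | Later arguments, completed | This note |
|---|---|---|---|
| Input from the sample | Hausdorff convergence | Hausdorff convergence | Density of the sequence |
| Uniform convergence | Convergence in measure, Stachó's results, a partition | Two-sided bounds and a Lipschitz estimate for $V$ | Lemma 1 |
| Uniqueness, $p=\infty$ | Chebyshev's theorem | Chebyshev's theorem | Lemma 1 |
| Uniqueness, $1<p<\infty$ | Strict convexity of $L_p$ | Strict convexity of $L_p$ | Strict convexity of a scalar power |

The main saving is in the third row. One interpolant and one addition of inequalities replace Chebyshev's theorem, with no analysis of the signs or the oscillation of the error. The two facts used there, Lemma 1 and the continuity of $V_n$, then also give the uniformity in (a), because $V_n$ increases with $n$.

Continuity is essential to the uniqueness step, and monotonicity in $r$ could not replace it. For example, on $[-1,1]$ every polynomial $\lambda r$ with $0\le\lambda\le2$ is a best uniform approximation to the sign function.

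Randomness enters only through the density of the sequence. The conclusions therefore hold for any sequence in $S$ that is dense in $S$, and $P$ need not be absolutely continuous.

Like the original theorem, the proof gives no rate of convergence. Rates under further assumptions on $P$ are obtained in Cholaquidis, Cuevas and Moreno (2024).
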